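# THE OBJECTIVES FOR WHICH SIMPLICIAL DECOMPOSITION IS A PIVOTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Pang showed that Von Hohenbalken's simplicial decomposition algorithm is a pivoting algorithm when the objective is convex quadratic. We determine all objectives with this property among the continuously differentiable, strictly pseudoconvex functions with compact level sets in dimension $n\ge 3$. Here pivoting means that, on every polytope and from every starting basis, the next deletion is determined by the current columns and the entering column. This holds if and only if the objective is conic, that is, an increasing function of a positive definite quadratic form divided by the square of an affine function. The algorithm is then the Van de Panne-Whinston method on a rescaled implicit formulation. For every other objective in the class, the property fails on a tetrahedron. Without rescaling, Pang's equivalence holds in this class only for increasing functions of quadratics. Both characterizations are false in the plane.

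**Key Words.** Equivalence of algorithms, simplicial decomposition, pivoting, conic functions, characterizations of ellipsoids.

**1. INTRODUCTION.** The simplicial decomposition algorithm of Von Hohenbalken (Refs. 1 and 2) solves the program

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

where $f$ is pseudoconvex and $X$ is a polytope. It keeps a few vertices of $X$, called columns, and moves toward the minimizer of $f$ on their affine hull. A column is deleted when its weight falls to zero. Wolfe's nearest point algorithm (Ref. 3) is the case of the Euclidean norm.

Let $p_j$ be the vertices of $X$. Extending work of Cottle and Djang (Ref. 4), Pang (Ref. 5) proved that for convex quadratic $f$ the algorithm generates the same vectors as the symmetric simplex method of Van de Panne and Whinston (Ref. 6) applied to the implicit formulation

$$\text{minimize } f\Big(\sum_j\eta_jp_j\Big)\quad\text{subject to } \sum_j\eta_j=1,\ \ \eta\ge0. \tag{2}$$

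He concluded that it may be regarded as a pivoting algorithm. This conclusion is far from obvious. The outcome of a ratio test is fixed by the basic index set and the driving variable. Von Hohenbalken's algorithm, by contrast, resumes from wherever the preceding deletion left it, so it appears to remember its past. Pang's theorem shows that for quadratics this memory has no effect.

The algorithm was designed for many more objectives than quadratics, and we ask for which of them it is a pivoting algorithm. We consider continuously differentiable, strictly pseudoconvex objectives with compact level sets, so that every affine subproblem has exactly one solution. For $n\ge3$ there is a dichotomy.

If $f$ is conic, the algorithm is the Van de Panne-Whinston method on a quadratic program with a weighted convexity constraint. If $f$ is not conic, then two major cycles on one tetrahedron, started from different bases, reach the same columns with the same entering column and then delete different columns. No rule that depends only on the program, the basic index set and the driving variable can reproduce both. The Appendix gives a numerical instance.

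We also prove the literal converse of Pang's theorem for the same class of objectives and $n\ge3$. If the two algorithms agree on all triangles in the formulation (2), then $f$ is an increasing function of a quadratic.

The earlier equivalence theorems known to us concern linear or quadratic objectives. Besides Refs. 4 and 5, they include those of Best (Ref. 7) and the embedding of the simplex method into Wolfe's algorithm by Disser and Mosis (Ref. 8). For general smooth strongly convex objectives, the work of Lacoste-Julien and Jaggi (Ref. 9) concerns convergence rates. De Loera, Haddock and Rademacher (Ref. 10) asked whether Wolfe's algorithm extends to $\ell_p$ norms. Our theorem shows that for $n\ge3$ its direct extension is a pivoting algorithm only when $p=2$.

Conic functions were introduced into optimization by Davidon (Ref. 11). Our sufficiency proof is Pang's argument combined with the substitution of Charnes and Cooper (Ref. 12). The main work is the necessity proof, which uses Blaschke's characterization of ellipsoids (Refs. 13 and 14).

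Section 2 states the algorithm and defines the pivoting property. Section 3 treats conic objectives, and Section 4 shows that there are no others. Section 5 contains the converse of Pang's theorem.

**2. THE DECOMPOSITION ALGORITHM.** Let $\Omega\subseteq R^n$ be open and convex. We call a continuously differentiable function $f:\Omega\to R$ *admissible* if

(A1) $y\ne x$ and $\nabla f(x)^T(y-x)\ge0$ imply $f(y)>f(x)$;

(A2) the set $\{y\in\Omega: f(y)\le f(x)\}$ is compact for every $x\in\Omega$.

Every differentiable, strictly convex, coercive function on $R^n$ is admissible. From now on $f$ is admissible and all polytopes lie in $\Omega$.

If an affine manifold $N$ meets $\Omega$, then $f$ has a unique minimizer $m(N)$ on $N\cap\Omega$. It is the only point of $N\cap\Omega$ at which $\nabla f$ is orthogonal to $N$. We write $o=m(R^n)$.

The point $m(N)$ varies continuously with $N$. Indeed, if $N_k\to N$, then $\limsup f(m(N_k))\le f(m(N))$. Since $f$ has no maximum on $\Omega$, the points $m(N_k)$ stay in a compact subset of $\Omega$, and their only possible limit is $m(N)$.

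By (A1), $f$ has no local maximum inside a segment. Hence, for $f(o)<t<\sup f$, the set $K_t=\{f\le t\}$ is a smooth, strictly convex body with $o$ in its interior. Every ray from $o$ crosses its boundary exactly once. The restriction of $f$ to an affine manifold meeting $\Omega$ is again admissible.

A *basis* of $X$ is an affinely independent set $B$ of vertices such that $m(\operatorname{aff}B)$ lies in the relative interior of $\operatorname{conv}B$. A single vertex is a basis. The algorithm may be started from any basis.

**Step 1** (Major Cycle) Let $x=m(\operatorname{aff}B)$ and find a vertex $v$ minimizing $\nabla f(x)^Tv$. If $\nabla f(x)^T(v-x)=0$, stop. Otherwise put $S=B\cup\{v\}$ and $y=x$.

**Step 2** (Minor Cycle, In-Pivot) Let $z=m(\operatorname{aff}S)$. If $z$ lies in the relative interior of $\operatorname{conv}S$, put $B=S$ and go to Step 1.

**Step 3** (Out-Pivot) Replace $y$ by the last point of the segment $[y,z]$ that lies in $\operatorname{conv}S$. Delete from $S$ a column whose weight in $y$ is zero, and go to Step 2.

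Pang's exchange pivot is the case in which $S$ shrinks to $\{v\}$. After the first move we have $f(y)<f(x)$, so the entering column $v$ is never deleted during its own major cycle.

**Definition 2.1.** The algorithm is *of pivoting type* for $f$ if, on every polytope, the result of a minor cycle depends only on the pair $(S,v)$ and not on the basis from which the major cycle started. The result is either an in-pivot or the set of columns eligible for deletion.

For $n\le2$, every admissible $f$ has this property. A set $S$ with three elements occurs only in a first minor cycle, and from a set with two elements only one column can be deleted.

**3. CONIC OBJECTIVES AND THE RESCALED FORMULATION.** We call $f$ *conic* if it is a strictly increasing function of

$$\psi(x)=\frac{(x-o)^TC(x-o)}{2\,\ell(x)^2}, \tag{3}$$

where $C$ is symmetric positive definite and $\ell$ is affine and positive on $\Omega$. Put $\ell_j=\ell(p_j)$ and $G_{ij}=(p_i-o)^TC(p_j-o)$, and consider the quadratic program

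$$\text{minimize } \tfrac12\eta^TG\eta\quad\text{subject to }\sum_j\ell_j\eta_j=1,\ \ \eta\ge0. \tag{4}$$

For $\ell\equiv1$ this is the implicit formulation (2) of $\psi$.

The dual variables of (4) are $u_j=(G\eta)_j-\rho\ell_j$, where $\rho$ is the multiplier of the equation. With basic index set $J$, the Van de Panne-Whinston method selects a most negative $u_i$. It raises $\eta_i$ while keeping $u_J=0$, until $u_i$ vanishes or a basic variable blocks. As in Ref. 5, a basic variable left at zero is removed by an out-pivot.

**Theorem 3.1.** Let $f$ be admissible and conic. Start Von Hohenbalken's algorithm for (1) and the Van de Panne-Whinston method for (4) from the same basis, and break ties alike. Then they insert and delete the same columns, and their vectors correspond under $x=\sum\eta_jp_j/\sum\eta_j$. In particular, the algorithm is of pivoting type.

**Proof.** Fix an affinely independent set $S$ of columns. For $x\in\operatorname{aff}S$ with $\ell(x)>0$ and barycentric coordinates $\lambda$, put $\eta=\lambda/\ell(x)$. This correspondence is a homeomorphism onto an open part of the manifold

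$$E_S=\Big\{\eta \text{ supported on } S:\ \sum\ell_j\eta_j=1\Big\}.$$

It preserves segments and the signs of the weights. Since $\sum\eta_j(p_j-o)=(x-o)/\ell(x)$, we have $\frac12\eta^TG\eta=\psi(x)$.

This quadratic is strictly convex on $E_S$. Indeed, $\sum d_j(p_j-o)=0$ and $\sum d_j\ell_j=0$ give $\ell(o)\sum d_j=0$, and then $d=0$ by affine independence. Therefore $m(\operatorname{aff}S)$, being a local minimizer, corresponds to the global minimizer on $E_S$.

At the start of a major cycle we have $\rho=\eta^TG\eta$, and differentiation of (3) gives

$$u_j=\ell(x)\,\nabla\psi(x)^T(p_j-x).$$

The gradients of $f$ and $\psi$ both vanish at $o$. Elsewhere they are outer normals of the same level set. So the two methods have the same entering columns and the same termination test.

Let $p_i$ be the entering column, and let $J\ne\emptyset$ index the other columns of $S$. The equations $u_J=0$ define a line $\Lambda(J,i)$ in $E_S$, parametrized by $\eta_i$. Along this line $u_i$ is the derivative of the objective. It is thus strictly increasing, and it vanishes at the point corresponding to $z$.

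In the first minor cycle, $y$ corresponds to a point of $\Lambda(J,i)$ with $u_i<0$. Whenever $y$ corresponds to a point of this line with $u_i\le0$, the move from $y$ toward $z$ is the raising of $\eta_i$ along the line. The move ends at the zero of $u_i$ or at the upper end of the interval $\Lambda(J,i)\cap\{\eta\ge0\}$, whichever comes first. This is the ratio test, and its result depends on $(J,i)$ alone.

If $s$ is deleted and $J\ne\{s\}$, the point reached lies on $\Lambda(J\setminus\{s\},i)$ with the same value of $u_i$. The argument then repeats. If $J=\{s\}$, both methods end the major cycle at $p_i$. Q.E.D.

**4. THE CHARACTERIZATION.**

**Theorem 4.1.** Let $n\ge3$ and let $f$ be admissible. The algorithm is of pivoting type if and only if $f$ is conic.

More precisely, if $f$ is not conic, there is a tetrahedron with vertices $a,b,p,v$ having the following property. The major cycles started from the bases $\{a,b\}$ and $\{a,b,p\}$ both reach $S=\{a,b,v\}$ with entering column $v$. One then deletes $a$ and the other deletes $b$. No tie occurs up to and including these deletions.

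The proof rests on four lemmas. The first extracts a geometric condition from the algorithm, and the other three serve to solve that condition.

Let $n=3$, and let $L$ be a line that meets $\Omega$ and misses $o$. Put $w=m(L)$. Choose affine coordinates $(\xi,\sigma,\tau)$ with origin $w$ such that

- $L$ is the $\xi$-axis;
- $\{\tau=0\}$ is the tangent plane at $w$ of the level set through $w$;
- $o=(0,0,1)$.

The planes containing $L$ are $H=\{\sigma=0\}$, which contains $o$, and $P_k=\{\tau=k\sigma\}$ for real $k$. Write $z_k=m(P_k)$, so that $z_0=w$. For $k\ne0$ we have $f(z_k)<f(w)$, and (A1) gives $\tau(z_k)>0$. Hence $\sigma(z_k)$ has the sign of $k$. Consider the following condition.

(C) For every such line $L$, the ratio $\xi(z_k)/\sigma(z_k)$ is constant for $k>0$ and constant for $k<0$.

In words, the points $z_k$ on either side of $H$ lie in a plane through $o$ and $w$.

**Lemma 4.2.** If $n=3$ and (C) fails, there is a tetrahedron as described in Theorem 4.1.

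**Proof.** Reversing $\sigma$ if necessary, suppose that the ratio takes different values at two positive numbers. For each small $j>0$, its value at $j$ differs from its value at one of these two. We may therefore fix $k>0$ and take $j\in(0,k)$ arbitrarily small with different ratios at $j$ and $k$.

Put $z=z_k$ and $x'=z_j$. The segment $[x',o]$ crosses $P_k$ at

$$y=(1-s)x'+s\,o,\qquad s=\frac{(k-j)\sigma(x')}{1+(k-j)\sigma(x')}.$$

As $j\to0$ we have $x'\to w$, $s\to0$ and $y\to w$.

In $P_k$ use the coordinates $\beta=\sigma/\sigma(z)$ and $\alpha=\xi-\beta\,\xi(z)$. Then $L=\{\beta=0\}$, $w=(0,0)$ and $z=(0,1)$. Write $y=(\alpha_y,\beta_y)$, where $\beta_y>0$. The ratio $\xi/\sigma$ is the same at $y$ as at $x'$, so $\alpha_y\neq0$. By symmetry assume $\alpha_y>0$.

Fix $r>0$, independently of $j$, such that $a=(-r,0)$ and $b=(r,0)$ lie in $\Omega$. Define

$$v=(\alpha_y/2,\ 2\beta_y)\in P_k,\qquad p=w+2(x'-w)\in P_j .$$

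For small $j$, both points lie in $\Omega$, and

$$\alpha_y<r/2,\qquad \beta_y<1/3,\qquad (1-s)k>j. \tag{5}$$

Let $X$ be the tetrahedron with vertices $a,b,p,v$. Since $w=(a+b)/2$ and $x'=(w+p)/2$, both $\{a,b\}$ and $\{a,b,p\}$ are bases.

At the basis $\{a,b\}$, the linear program of Step 1 maximizes $\tau$. By (5),

$$\tau(v)=2(1-s)k\,\sigma(x')>2j\,\sigma(x')=\tau(p)>0.$$

So $v$ enters, and a minor cycle with $S=\{a,b,v\}$ starts from $w$.

At the basis $\{a,b,p\}$, the linear program maximizes $\tau-j\sigma$, which is zero at $a,b,p$ and positive at $v$. So $v$ enters again, and the algorithm moves from $x'$ toward $o$. The point $y$ is the midpoint of $v$ and $(3\alpha_y/2,0)$, so it lies in the relative interior of the facet with vertices $a,b,v$. The points of the segment beyond $y$ satisfy $\tau>k\sigma$ and are outside $X$. Hence $p$ is deleted, and a minor cycle with $S=\{a,b,v\}$ starts from $y$.

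Both minor cycles move toward $z$, which is outside the triangle because $\beta(v)<1$. The lines from $z$ through $w$, $v$ and $y$ meet $L$ at

$$\alpha=0,\qquad \alpha=\frac{\alpha_y}{2(1-2\beta_y)},\qquad \alpha=\frac{\alpha_y}{1-\beta_y},$$

respectively. By (5), these three numbers are strictly increasing and less than $r$. Thus the line through $z$ and $v$ strictly separates $a$ and $w$ from $b$ and $y$.

A point moving toward $z$ stays on its side of this line until it reaches $z$, and its coordinate $\beta$ increases. Consequently the move from $w$ leaves the triangle through the open edge $(a,v)$ and deletes $b$. The move from $y$ leaves through the open edge $(b,v)$ and deletes $a$. Q.E.D.

**Lemma 4.3.** Let $\zeta$ be a real function on a connected open set $U\subseteq R^2$. Suppose that each point of $U$ has a disc around it and a nonempty open set of directions such that $\zeta$ is affine on every segment in the disc having one of these directions. Then $\zeta$ is affine.

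**Proof.** Near a given point, choose coordinates in which $(1,0)$, $(0,1)$ and $(1,1)$ are among the directions. The first two give $\zeta=c_0+c_1u_1+c_2u_2+c_3u_1u_2$ on a small rectangle. The third gives $c_3=0$. So $\zeta$ is locally affine, and hence affine on the connected set $U$. Q.E.D.

The *shadow boundary* of a convex body in a direction $d$ consists of the boundary points at which some supporting plane is parallel to $d$. We use Blaschke's theorem: *a convex body in $R^3$ whose shadow boundary in every direction lies in a plane is an ellipsoid.* See Ref. 13, and Ref. 14 for the form without smoothness assumptions.

**Lemma 4.4.** Suppose that a family of convex bodies in $R^3$ has, for every direction, one plane containing the shadow boundaries of all its members. Then the members are concentric homothetic ellipsoids.

**Proof.** Each member is an ellipsoid $\{x:(x-c)^TA(x-c)\le1\}$ by Blaschke's theorem. Its shadow boundary in direction $d$ spans the plane $d^TA(x-c)=0$. These planes, as $d$ varies, determine $c$, and they determine $A$ up to a scalar. Q.E.D.

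**Lemma 4.5.** Let $n=3$ and $o=0$. If (C) holds, the polar bodies $K_t^\circ$ are concentric homothetic ellipsoids.

**Proof.** For $x\in\Omega\setminus\{0\}$ put

$$\pi(x)=\frac{\nabla f(x)}{\nabla f(x)^Tx}.$$

The denominator is positive by (A1), and $x$ minimizes $f$ on the plane $\{y:\pi(x)^Ty=1\}$. The boundary of $K_t^\circ$ consists of the points $\pi(x)$ with $f(x)=t$. Its only supporting plane at $\pi(x)$ has normal $x$. Hence the shadow boundary of $K_t^\circ$ in direction $d$ consists of those $\pi(x)$ for which, in addition, $d^Tx=0$.

By Lemma 4.4, it suffices to show that $\pi$ maps $\Pi\cap\Omega\setminus\{0\}$ into a plane for every plane $\Pi$ through $0$. We may take $\Pi=\{x_3=0\}$ and identify it with $R^2$.

Let $U$ be the open set of all $u\in R^2$ for which the line $\{x\in\Pi:u^Tx=1\}$ meets $\Omega$. Let $x(u)$ be the minimizer of $f$ on this line. Then

$$\pi(x(u))=(u,\zeta(u))$$

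for a continuous function $\zeta$. The map $u\mapsto x(u)$ is a homeomorphism from $U$ onto $\Pi\cap\Omega\setminus\{0\}$, whose inverse is given by the first two coordinates of $\pi$. In particular, $U$ is connected. We must prove that $\zeta$ is affine.

We first claim that $\zeta$ is affine on a segment $[u_0,u_1]$ under three conditions:

(a) the lines $u_0^Tx=1$ and $u_1^Tx=1$ meet in a point of $\Omega$;

(b) the numbers $(u_1-u_0)^Tx(u_i)$, $i=0,1$, are nonzero and have the same sign;

(c) $x(u_0)$ and $x(u_1)$ are linearly independent.

To see this, put $\pi_i=\pi(x(u_i))$ for $i=0,1$, and for $0\le\lambda\le1$ let

$$\pi_\lambda=(1-\lambda)\pi_0+\lambda\pi_1,\qquad Q_\lambda=\{x:\pi_\lambda^Tx=1\}.$$

By (a), the planes $Q_\lambda$ share a line $L$ that meets $\Omega$. None of them contains $0$. In the notation preceding (C), we therefore have

$$H=\{x:(\pi_1-\pi_0)^Tx=0\},\qquad Q_\lambda=P_{k(\lambda)},$$

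where $k(\lambda)$ is continuous and injective, hence monotone.

By (b), the points $m(Q_0)=x(u_0)$ and $m(Q_1)=x(u_1)$ lie strictly on the same side of $H$. So all the $k(\lambda)$ have one sign. Condition (C) puts all the points $m(Q_\lambda)$ in one plane through $0$, and by (c) this plane is $\Pi$.

It follows that $m(Q_\lambda)=x(u_\lambda)$, where $u_\lambda=(1-\lambda)u_0+\lambda u_1$. Hence $\pi(x(u_\lambda))=\pi_\lambda$. The third coordinate of this equation proves the claim.

Now fix $u^*\in U$. Choose a point $\bar x\ne x(u^*)$ of $\Omega$ on the line $u^{*T}x=1$, and choose $e^*\ne0$ with $e^{*T}\bar x=0$. Then $e^{*T}x(u^*)\ne0$. For $(u,e)$ near $(u^*,e^*)$, the solution of $u^Tx=1$, $e^Tx=0$ lies in $\Omega$, and $e^Tx(u)$ keeps its sign.

Thus (a) and (b) hold for all segments in a small disc around $u^*$ whose directions are near $e^*$. Since $u\mapsto x(u)$ is a homeomorphism, (c) holds for a dense set of these segments. By continuity, $\zeta$ is affine on all of them, and Lemma 4.3 applies. Q.E.D.

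**Proof of Theorem 4.1.** In view of Theorem 3.1, it suffices to show that $f$ is conic if no tetrahedron of the stated kind exists. Take $o=0$. By Lemma 4.2, condition (C) holds for the restriction of $f$ to every three-dimensional subspace $M$.

Let $\gamma_t$ be the gauge of $K_t$. On $M$ it is the support function of the polar of $K_t\cap M$. By Lemma 4.5, the following statements hold on every such $M$:

- the odd part of $\gamma_t$ is linear and independent of $t$;
- the even part of $\gamma_t$ is a Euclidean norm;
- the even parts for different $t$ are proportional.

Linearity, the parallelogram law and proportionality can each be tested on two vectors at a time. So the three statements hold on $R^n$, and

$$\gamma_t(x)=c^Tx+\frac{\sqrt{x^TCx}}{s(t)}$$

for a fixed vector $c$, a fixed symmetric positive definite matrix $C$, and numbers $s(t)>0$. The function $s$ is strictly increasing because the bodies $K_t$ are.

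For $x\ne0$ in $\Omega$ we have $\gamma_{f(x)}(x)=1$. Hence $\ell(x)=1-c^Tx$ is positive, and $s(f(x))=\sqrt{x^TCx}/\ell(x)$. Thus $f$ is conic. Q.E.D.

On the whole space, a positive affine function is constant. There we can also show that the memory changes the iterates, and that it appears in runs started from a vertex.

**Corollary 4.6.** Let $\Omega=R^n$ with $n\ge3$. Suppose that the admissible function $f$ is not an increasing function of a positive definite quadratic form in $x-o$.

(i) The tetrahedron of Theorem 4.1 can be chosen so that the two major cycles end at different vectors.

(ii) There are a triangle and a tetrahedron on which the runs from a common vertex reach the same pair $(S,v)$, delete different columns, and end those major cycles at different vectors.

**Proof.** Take the configuration of Lemma 4.2. Shift $v$ slightly in the direction of $L$ so that $\nabla f(v)$ is not orthogonal to $L$, and move $a$ and $b$ far out along $L$. Neither change affects the deletions. One of $\nabla f(v)^T(a-v)$ and $\nabla f(v)^T(b-v)$ is now negative.

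The two major cycles end at the minimizers of $f$ on $[a,v]$ and on $[b,v]$, respectively. These segments share only $v$, which is not the minimizer on both. This proves (i).

For (ii), move $p$ out along the ray from $w$ through $x'$ until $\tau(p)>\tau(v)$. Then move $b$ so far that it solves the linear program at $a$. On the triangle with vertices $a,b,v$, the run from $a$ inserts $b$ and then $v$. On the tetrahedron it inserts $b$, $p$ and $v$, in that order. The last of these major cycles in each run proceeds as in (i). Q.E.D.

The corollary applies to $\sum|x_i|^p$ for $1<p<\infty$, $p\ne2$.

Two portfolio objectives fall on opposite sides of the dichotomy. After an affine change of variables on the budget hyperplane, the variance is a multiple of $1+x^Tx$. Let $0<\|g\|<1$, $g_0>0$ and $n\ge3$.

- The objective $\sqrt{1+x^Tx}-g^Tx$, a standard deviation minus a mean, is not of pivoting type. Its level set of value $t$ is an ellipsoid with center $tg/(1-g^Tg)$, and this center moves with $t$.
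- The inverse squared Sharpe ratio $(1+x^Tx)/(g_0+g^Tx)^2$ is of pivoting type on the region where the mean $g_0+g^Tx$ is positive and the level sets are bounded. Subtracting $1/(g_0^2+g^Tg)$ puts it in the form (3) with $o=g/g_0$.

**5. THE CONVERSE OF THE EQUIVALENCE.** The symmetric simplex method for (2) makes sense for every admissible $f$. It uses Step 1 unchanged. In a minor cycle, let $N_\theta$ be the set of points of $\operatorname{aff}S$ in which $v$ has weight $\theta$. The method raises $\theta$ and follows the curve $m(N_\theta)$, along which the dual variables of the basic columns stay zero.

It stops when it reaches $m(\operatorname{aff}S)$ or when the curve is about to leave $\operatorname{conv}S$. It then makes an in-pivot if all weights are positive, and deletes a column of weight zero otherwise. So it follows a curve where Von Hohenbalken's algorithm follows a chord.

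**Theorem 5.1.** Let $n\ge3$ and let $f$ be admissible. With ties broken alike, the following are equivalent.

(i) $f$ is a strictly increasing function of a positive definite quadratic form in $x-o$.

(ii) On every polytope and from every basis, the two algorithms generate the same feasible vectors, including those at out-pivots.

(iii) Statement (ii) holds on every triangle.

If $\Omega=R^n$, they are also equivalent to:

(iv) On every triangle and from every vertex, the two algorithms end their major cycles at the same vectors.

Statement (i) implies (ii) by Pang's theorem, or by Theorem 3.1 with $\ell\equiv1$. Clearly (ii) implies (iii) and (iv). The remaining implications follow from the next two lemmas, which concern this condition.

(R) If $L$ is a line meeting $\Omega$ and $P$ is a plane containing $L$, then every point $y$ of the segment $[m(L),m(P)]$ minimizes $f$ on the line through $y$ parallel to $L$.

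**Lemma 5.2.** Statement (iii) implies (R). If $\Omega=R^n$, so does statement (iv).

**Proof.** Put $w=m(L)$ and $z=m(P)$. We may assume $z\notin L$. Choose coordinates $(\alpha,\beta)$ in $P$ with $L=\{\beta=0\}$, $w=(0,0)$ and $z=(0,1)$.

Assume (iii), and let $y$ lie strictly between $w$ and $z$. Take $a,b\in L\cap\Omega$ on opposite sides of $w$, and put $v=y+\varepsilon(y-a)$ with $\varepsilon>0$ small. On the triangle with vertices $a,b,v$, Von Hohenbalken's algorithm started from $\{a,b\}$ makes its first out-pivot at $y$. The first new vector of the other method minimizes $f$ on a line parallel to $L$. Hence so does $y$.

Now assume (iv) and $\Omega=R^n$. Let $(h(\beta),\beta)$ be the minimizer on the line of height $\beta$. If (R) fails, we may suppose $h(\beta_0)>0$ for some $\beta_0\in(0,1)$. Put

$$v=(h(\beta_0)/2,\ \beta_0),\qquad a=(-r,0),\qquad b=(r',0).$$

Choose $\beta_1\in(0,\beta_0)$ such that $h>h(\beta_0)/2$ on $[\beta_1,\beta_0]$.

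For large $r$ and $r'$, the curve lies inside the triangle for $0<\beta\le\beta_1$. It cannot meet the edge $[a,v]$ for $\beta_1\le\beta\le\beta_0$, and it is outside the triangle at $\beta_0$. So it leaves through the open edge $(b,v)$. The chord $\alpha=0$ leaves through the open edge $(a,v)$.

Fix $r$ and increase $r'$ further. Then $b$ solves the linear program at $a$. Also $\nabla f(v)^T(b-v)<0$, because $\partial f/\partial\alpha$ is negative at $v$.

Started from $a$, both algorithms end their first major cycle at $w$. The symmetric simplex method ends its second major cycle in the open edge $(b,v)$. Von Hohenbalken's algorithm ends its second in $[a,v]$. This contradicts (iv). Q.E.D.

**Lemma 5.3.** If $n\ge3$, then (R) implies statement (i).

**Proof.** Take $o=0$, and first let $n=3$. Fix a direction $d$ and make it the third coordinate axis. Let $U$ be the projection of $\Omega$ on the first two coordinates. For $u\in U$, let $(u,\zeta(u))$ be the minimizer of $f$ on the vertical line over $u$.

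Consider a line meeting $U$. Let $P$ be the vertical plane over it, and let $u_P$ be the projection of $m(P)$. By (R), $\zeta$ is affine on every segment of this line in $U$ that has $u_P$ as an endpoint.

Let $u^*\ne0$ be a point of $U$. For the line through $u^*$ and $0$ we have $u_P=0$. For all nearby lines, $u_P$ therefore lies outside a small disc around $u^*$. Lemma 4.3 shows that $\zeta$ is affine on the connected set $U\setminus\{0\}$.

The graph of $\zeta$ over this set contains the shadow boundary in direction $d$ of every $K_t$. By Lemma 4.4, the $K_t$ are concentric homothetic ellipsoids. Their center lies in all of them, so it is $0$.

For general $n$, it follows that the gauges of the $K_t$ are proportional Euclidean norms on every three-dimensional subspace. They are then proportional Euclidean norms on $R^n$, which gives (i). Q.E.D.

This completes the proof of Theorem 5.1. The assumption $n\ge3$ is needed. In the plane, let $f$ be the square of any smooth, strictly convex norm. Its gradient has constant direction along each ray from the origin, so the curve and the chord coincide and (ii) holds.

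Two cases lie outside our results. One is that of objectives whose affine subproblems can be unsolvable or have several solutions, such as the semidefinite quadratics allowed by Pang. The other is that of pivot rules that also remember a bounded number of earlier deletions.

**6. APPENDIX.** The following instance of Corollary 4.6(i) can be checked by hand.

**Example.** Let $f(x)=\frac12x_1^2+\frac12x_2^2+\frac14x_3^4$, and let $X$ have the vertices

$$a=(130,-12,-100),\quad b=(0,-12,30),\quad p=(6.1,\,10,\,1.9),\quad v=(1.4,\,1.9,\,0.8).$$

The relevant affine minimizers are as follows.

| Columns | Affine hull | Minimizer | Gradient there |
|---|---|---|---|
| $a,b$ | $x_1+x_3=30,\ x_2=-12$ | $w=(27,-12,3)$ | $(27,-12,27)$ |
| $a,b,p$ | $x_1+x_2+x_3=18$ | $x'=(8,8,2)$ | $(8,8,8)$ |
| $a,b,v$ | $x_1+2x_2+x_3=6$ | $z=(1,2,1)$ | $(1,2,1)$ |
| $a,b,p,v$ | $R^3$ | $(0,0,0)$ | $(0,0,0)$ |

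The point $w$ lies between $a$ and $b$, and $x'=(w+10p)/11$. So the first two rows describe bases. At both of them $v$ enters. From $x'$, the algorithm deletes $p$ at $y=\frac{3}{13}(8,8,2)$.

The lines from $z$ through $w$, $v$ and $y$ meet the segment $[a,b]$ at $x_3=3$, $-27$ and $-48$, respectively. With $S=\{a,b,v\}$, the move from $w$ therefore deletes $a$, while the move from $y$ deletes $b$.

Finally, $\nabla f(v)^T(b-v)<0<\nabla f(v)^T(a-v)$. The first major cycle ends strictly between $b$ and $v$. The second ends at $v$, with an exchange pivot.

**REFERENCES**

1. Von Hohenbalken, B., "A Finite Algorithm to Maximize Certain Pseudoconcave Functions on Polytopes", Mathematical Programming 9 (1975) 189-206.

2. Von Hohenbalken, B., "Simplicial Decomposition in Nonlinear Programming Algorithms", Mathematical Programming 13 (1977) 49-68.

3. Wolfe, P., "Finding the Nearest Point in a Polytope", Mathematical Programming 11 (1976) 128-149.

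4. Cottle, R.W. and Djang, A., "Algorithmic Equivalence in Quadratic Programming I: A Least-Distance Programming Problem", Journal of Optimization Theory and Applications 28 (1979) 275-301.

5. Pang, J.S., "An Equivalence Between Two Algorithms for Quadratic Programming", MSRR 452, Graduate School of Industrial Administration, Carnegie-Mellon University (Dec. 1979).

6. Van de Panne, C. and Whinston, A., "The Symmetric Formulation of the Simplex Method for Quadratic Programming", Econometrica 37 (1969) 507-527.

7. Best, M.J., "Equivalence of Some Quadratic Programming Algorithms", Mathematical Programming 30 (1984) 71-87.

8. Disser, Y. and Mosis, N., "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method", arXiv:2611.12680 (2026).

9. Lacoste-Julien, S. and Jaggi, M., "On the Global Linear Convergence of Frank-Wolfe Optimization Variants", Advances in Neural Information Processing Systems 28 (2015).

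10. De Loera, J.A., Haddock, J. and Rademacher, L., "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential", arXiv:1710.02608 (2017).

11. Davidon, W.C., "Conic Approximations and Collinear Scalings for Optimizers", SIAM Journal on Numerical Analysis 17 (1980) 268-281.

12. Charnes, A. and Cooper, W.W., "Programming with Linear Fractional Functionals", Naval Research Logistics Quarterly 9 (1962) 181-186.

13. Blaschke, W., *Kreis und Kugel*, Veit, Leipzig (1916).

14. Martini, H., Montejano, L. and Oliveros, D., *Bodies of Constant Width*, Birkhäuser, Cham (2019), Chapter 2.
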